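# On the Limits of the Connection between Maximum Variance Unfolding and IsoMap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paprotny and Garcke describe Maximum Variance Unfolding (MVU) and IsoMap as two projections of a graph distance matrix onto the cone of Euclidean distance matrices. For a manifold isometric to a convex set, they prove that a distortion $\epsilon$ of the graph distances gives MVU an average error $O(\epsilon)$. We show that this result does not extend to the IsoMap projection, that is, to IsoMap with all positive eigenvalues retained. For $N$ points in dimension $d\ge3$, its worst-case error over all weighted graphs of distortion $\epsilon$ has the exact order $\sqrt N\min\{\epsilon,(\epsilon/N)^{1/d}\}$.

The failure also occurs for the usual neighborhood graph on a uniform Poisson sample of intensity $n$ from a flat convex body. With radius $n^{-\beta}$, where $0<\beta<\min\{1/16,1/d\}$, the error tends to zero for $2\le d\le4$ and to infinity for $d\ge5$. For $d\ge13$, it tends to infinity for every radius $r\to0$ with $nr^d/\log n\to\infty$. MVU converges in all these cases.

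## 1 Introduction

Spectral methods for nonlinear dimensionality reduction turn a sample from a manifold into a positive semidefinite kernel matrix. Its leading eigenvectors serve as coordinates, and its eigenvalues indicate how many coordinates are needed. IsoMap [TdSL00] builds this matrix from shortest paths in a neighborhood graph. Maximum Variance Unfolding (MVU) [WS06] builds it by spreading the points as far as the edge lengths permit.

Paprotny and Garcke [PG12] observed that both methods regularize the same shortest path problem. Each replaces the distance matrix of the graph by a closest Euclidean distance matrix, without being told the dimension. They differ in the cost function and in the edge constraints of MVU. From this viewpoint, [PG12] derives an error bound for MVU on manifolds isometric to convex sets. The bound depends only on the distortion $\epsilon$ of the graph distances, and not on the number $N$ of points.

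In this paper, we shall determine how far the analogy carries. We first find the best bound that the same hypotheses imply for the IsoMap projection, up to constants in dimension $d\ge3$ and up to a logarithm for $d=2$. For surfaces, $\epsilon\log^2N\to0$ suffices for convergence. For $d\ge3$, convergence is guaranteed if and only if $\epsilon\sqrt N\to0$.

The extremal graphs are artificial, so we then turn to a particularly benign model. The data are a noiseless uniform Poisson sample from a flat convex body, and points at distance at most $r$ are joined by edges of their true length. If $r$ tends to zero more slowly than any power of the intensity $n$, the average error of the IsoMap projection is
$$n^{\frac{d-5}{2(d-1)}+o(1)}.$$
If $r$ is a small negative power of $n$, the error vanishes for $d\le4$ and diverges for $d\ge5$. From dimension 13 on, it diverges for every $r\to0$ with $nr^d/\log n\to\infty$. Whenever it diverges, the $d$ leading eigenvalues carry a vanishing fraction of the trace of the IsoMap kernel. On the same graph, they carry almost the whole trace of the MVU kernel.

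These statements concern the projection formulated in [PG12, (2.7)], which precedes the final truncation in IsoMap. They do not contradict the consistency of IsoMap truncated to a known dimension $d$.

### 1.1 Related Work

The convergence of graph distances goes back to [BdSLT00]. After [PG12], Arias-Castro and Pelletier [ACP13] established the large-sample limit of MVU. Arias-Castro, Javanmard and Pelletier [ACJP20] proved error bounds for MVU and for IsoMap with prescribed dimension.

The closest earlier work concerns classical scaling of non-Euclidean data. Tsang and Pereira [TP14] show that keeping all positive eigenvalues is suboptimal. Sonthalia et al. [SVRG21] express the error through the spectrum and observe that it can grow with the embedding dimension, including in experiments with IsoMap. Kroshnin, Stepanov and Trevisan [KST22] and Lim and Mémoli [LM22] study classical scaling of metric measure spaces and its stability. In particular, [KST22] proves stability of fixed truncations and asks about implications for IsoMap. The role of the negative eigenvalues in our Lemma 1 is known from these works. We are not aware of earlier sharp bounds on their sum for metrics that approach a Euclidean one, or of a divergence result for random neighborhood graphs on convex bodies.

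Section 4 borrows from first-passage percolation. Short paths through thin strips appear in [DMPP16]. Confining shortest paths to a tube by means of concentration is the method of [NP95, HN01], and concentration for neighborhood graph distances is studied in [BCR24]. We prove the versions we need, since they must be uniform in the radius.

## 2 The Two Projections

### 2.1 Preliminaries

We write $\|\cdot\|_1$ for the entrywise $l^1$-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{op}$ for the operator norm. The singular values of a matrix are $s_1\ge s_2\ge\dots$, and their sum is the nuclear norm $\|\cdot\|_*$. Passing to a submatrix does not increase the nuclear norm. If $K=K_+-K_-$ is the decomposition of a symmetric matrix into its positive and negative parts, then
$$\operatorname{tr}K_-=\tfrac12\big(\|K\|_*-\operatorname{tr}K\big)=\max_{O\preceq Y\preceq I}-\langle K,Y\rangle. \tag{2.1}$$

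Distance matrices contain *squared* distances. The cone of Euclidean distance matrices is $\mathbb{EDM}^N$, and $P:=I-\frac1N\mathbf 1\mathbf 1^T$. The setting is that of [PG12], with the diameter normalized.

**Assumption 1**

1. *The manifold $\mathcal M$ is isometric to a compact convex set $\Omega\subset\mathbb R^d$, $d\ge2$, with nonempty interior and diameter at most 1.*
2. *The points $x_1,\dots,x_N\in\Omega$, $N\ge2$, have distance matrix $D^{\mathcal M}$.*
3. *$G$ is a connected graph on $\{1,\dots,N\}$ with positive edge lengths. Its distance matrix satisfies $(1-\epsilon)D^{\mathcal M}\le D^G\le(1+\epsilon)D^{\mathcal M}$ entrywise, where $0<\epsilon\le\frac12$.*

We choose the origin and $b>0$ so that the ball $B(0,2b)$ lies in $\Omega$. The positive constants $c,C$ may change from line to line. They depend only on $\Omega$ and, in Section 4, on a fixed exponent $\kappa$. We put $\Delta:=D^G-D^{\mathcal M}$, so that $|\Delta_{ij}|\le\epsilon$.

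### 2.2 Maximum Variance Unfolding

MVU maximizes $\langle\mathbf 1\mathbf 1^T,D\rangle$ over those $D\in\mathbb{EDM}^N$ that stretch no edge of $G$. By [PG12, Theorem 2], this amounts to minimizing $\|D-D^G\|_1$ over the same set.

**Theorem 1 ([PG12, Theorem 3])** *Under Assumption 1, every MVU solution $D$ satisfies $N^{-2}\|D-D^{\mathcal M}\|_1\le3\epsilon$.*

### 2.3 IsoMap

The *IsoMap projection* $D^{\rm Iso}$ is the solution of
$$\min_{D\in\mathbb{EDM}^N}\|P(D-D^G)P\|_F.$$
Its centered Gram matrix is $K^G_+$, where $K^G:=-\frac12PD^GP$. We measure its error exactly as in Theorem 1:
$$\operatorname{err}:=N^{-2}\|D^{\rm Iso}-D^{\mathcal M}\|_1.$$

**Lemma 1** *Under Assumption 1,*
$$\Big|\operatorname{err}-\frac2N\operatorname{tr}K^G_-\Big|\le\epsilon,\qquad \Big|\operatorname{err}-\frac{\|\Delta\|_*}{2N}\Big|\le(2d+3)\epsilon. \tag{2.2}$$

*Proof.* The difference $D^{\rm Iso}-D^G$ is the distance matrix with centered Gram matrix $K^G_-$. Its entries are therefore nonnegative and sum to $2N\operatorname{tr}K^G_-$. This gives the first inequality.

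The matrix $K^{\mathcal M}:=-\frac12PD^{\mathcal M}P$ is positive semidefinite of rank at most $d$. Let $Q$ project onto the orthogonal complement of its range and of $\mathbf 1$. Then $QK^GQ=-\frac12Q\Delta Q$ and $K^G\succeq-\frac12P\Delta P$. By (2.1),
$$\operatorname{tr}\big(-\tfrac12Q\Delta Q\big)_-\le\operatorname{tr}K^G_-\le\operatorname{tr}\big(-\tfrac12P\Delta P\big)_-.$$
We have $\operatorname{tr}\Delta=0$, $\|\Delta\|_{op}\le\epsilon N$ and $\operatorname{rank}(I-Q)\le d+1$. Hence
$$|\operatorname{tr}Q\Delta Q|\le(d+1)\epsilon N,\qquad\|\Delta-Q\Delta Q\|_*\le2(d+1)\epsilon N,$$
and the same bounds hold with $P$ in place of $Q$. By (2.1) again, $2\operatorname{tr}K^G_-$ differs from $\frac12\|\Delta\|_*$ by at most $\frac32(d+1)\epsilon N$. □

## 3 The Worst Case of the IsoMap Projection

Let $\mathcal W(N,\epsilon)$ be the supremum of $\operatorname{err}$ over all configurations in $\Omega$ and all graphs that satisfy Assumption 1. Put
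$$\Phi(N):=\sqrt N\min\{\epsilon,(\epsilon/N)^{1/d}\}.$$

**Theorem 2** *If $d\ge3$, then*
$$c\,\Phi(N)\le\mathcal W(N,\epsilon)\le C\,\Phi(N).$$
*If $d=2$, then $c\,\Phi(N)\le\mathcal W(N,\epsilon)\le C\,\Phi(N)\log(2+\epsilon N)$.*

The upper bound rests on a regularity property which the triangle inequality imposes on the rows of $\Delta$.

**Lemma 2** *Let Assumption 1 hold, and let $Z\subseteq\{1,\dots,N\}$ have at least two elements. For $j\in Z$, let $j^*\in Z\setminus\{j\}$ index the point nearest to $x_j$, with ties broken by the smallest index. Then, for every $i$,*
$$\sum_{j\in Z}|\Delta_{ij}-\Delta_{ij^*}|^d\le C\epsilon.$$

*Proof.* For this proof, translate $x_i$ to the origin. Define
$$u(z):=\min_{1\le j\le N}\Big(\frac{\operatorname{dist}_G(i,j)}{1+\epsilon}+|z-x_j|\Big),\qquad e(z):=|z|-u(z).$$
The function $u$ is 1-Lipschitz. Assumption 1 gives $u(x_j)=\operatorname{dist}_G(i,j)/(1+\epsilon)$ and $0\le e(z)\le2\epsilon|z|$. Moreover, $e$ is nondecreasing along rays from the origin. With $\partial_{\rm rad}$ denoting the radial derivative, we have almost everywhere
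$$|\nabla e|^2\le2-2\partial_{\rm rad}u=2\partial_{\rm rad}e.$$
Integrating along rays and using $|\nabla e|\le2$, we obtain
$$\int_{B(0,3)}|\nabla e|^d\le C\epsilon. \tag{3.1}$$

Put $h_j:=|x_j-x_{j^*}|$ and $o_j:=|e(x_j)-e(x_{j^*})|$. The open balls $B(x_j,h_j/2)$ are disjoint, so $\sum_jh_j^d\le C$. If $|x_j|\le2h_j$, then $o_j\le6\epsilon h_j$.

Suppose instead that $|x_j|>2h_j$, and let $h_j\le t\le2h_j$. By monotonicity along rays, the values of $e$ in $B(x_j,t)$ lie between its extreme values on the boundary sphere. We may thus argue as in Gehring's oscillation lemma [Geh62]. Apply Morrey's inequality on this sphere with exponent $p:=d-\frac12>d-1$, and average over $t$. This yields
$$o_j^p\le Ch_j^{p-d}\int_{B(x_j,2h_j)}|\nabla e|^p.$$
Let $F$ be the Hardy–Littlewood maximal function of $|\nabla e|^p1_{B(0,3)}$. The right-hand side is at most $Ch_j^pF(z)$ for every $z\in B(x_j,h_j/2)$. Consequently,
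$$o_j^d\le C\int_{B(x_j,h_j/2)}F^{d/p}.$$
Since $d/p>1$, the maximal inequality and (3.1) give $\sum_jo_j^d\le C\epsilon$.

Finally, $\Delta_{ij}=(1+\epsilon)^2(|x_j|-e(x_j))^2-|x_j|^2$. Hence $|\Delta_{ij}-\Delta_{ij^*}|\le C(o_j+\epsilon h_j)$, and the claim follows. □

*Proof of Theorem 2. Upper bound.* Let $1\le k<N$. Select $k$ indices uniformly at random, and replace every other column of $\Delta$ by the column of the nearest selected point. The resulting matrix has rank at most $k$.

Let $j$ be a uniformly random unselected index, and let $Z$ consist of $j$ and the selected indices. Given $Z$, the index $j$ is uniform in $Z$. By Lemma 2 and Jensen's inequality, the expected squared change of the entry $(i,j)$ is at most $C(\epsilon/k)^{2/d}$. So some matrix of rank at most $k$ lies within Frobenius distance $CN(\epsilon/k)^{1/d}$ of $\Delta$. The zero matrix lies within distance $\epsilon N$. The Eckart–Young theorem and the Cauchy–Schwarz inequality now give
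$$\sum_{k<l\le2k}s_l(\Delta)\le CN\Phi(k).$$
We sum over $k=1,2,4,\dots$ and add $s_1(\Delta)\le\epsilon N$. If $d\ge3$, then $\Phi(2k)\ge2^{1/6}\Phi(k)$, so the sum is at most $CN\Phi(N)$. If $d=2$, then $\Phi(k)=\min\{\epsilon\sqrt k,\sqrt\epsilon\}$, which costs the additional factor $\log(2+\epsilon N)$. Since $\epsilon\le\Phi(N)$, Lemma 1 completes this part.

*Lower bound.* Let $s:=b/(2\sqrt d)$ and $t:=\epsilon b/12$. Consider the two thin slabs
$$\Omega_1:=[0,s]^{d-1}\times[0,t],\qquad\Omega_2:=\Omega_1+be_d,$$
both of which lie in $\Omega$. Each contains at least $N$ points of a grid of mesh $h:=(s^{d-1}t/N)^{1/d}$. With $m:=\lfloor N/2\rfloor$, take $N-m$ such points $p_i\in\Omega_1$ and $m$ such points $q_j\in\Omega_2$.

The $m\times m$ Hartley matrix $H_{ij}:=\cos(2\pi ij/m-\pi/4)$ satisfies $HH^T=\frac m2I$. Append a zero row to it if $N$ is odd. Within each slab, let $\varrho$ be the Euclidean distance. Between the slabs, set
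$$\varrho(p_i,q_j):=\varrho^0_{ij}+\alpha H_{ij},\qquad\varrho^0_{ij}:=\sqrt{|\bar p_i-\bar q_j|^2+b^2},\qquad\alpha:=\tfrac14\min\{h,t\},$$
where the bar deletes the last coordinate.

Both summands are $\frac12$-Lipschitz in $p_i$ and in $q_j$. Also, $\varrho(p_i,q_j)\ge b/2$, while each slab has diameter at most $b$. Thus $\varrho$ is a metric. Furthermore,
$$\big|\varrho(p_i,q_j)-|p_i-q_j|\big|\le2t\le\tfrac\epsilon3|p_i-q_j|.$$
Hence the complete graph with edge lengths $\varrho$ satisfies Assumption 1.

The off-diagonal block of $\Delta$ is $Y+R$, where
$$Y_{ij}=2\alpha\varrho^0_{ij}H_{ij}+\alpha^2H_{ij}^2,\qquad R_{ij}=b^2-(q_{j,d}-p_{i,d})^2.$$
The matrix $R$ has rank at most 3 and entries of modulus at most $\epsilon$, so $\|R\|_*\le2\epsilon N$. On the other hand,
$$\|Y\|_*\ge\frac{\langle Y,H\rangle}{\|H\|_{op}}\ge\frac{\alpha b\,m^2/2}{\sqrt{m/2}}.$$
Lemma 1 gives $\mathcal W\ge c\,\Phi(N)-C\epsilon$. The same points with $D^G=(1+\epsilon)D^{\mathcal M}$ give $\mathcal W\ge c\epsilon$. Together, the two bounds prove the claim. □

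**Corollary 1** *Let $d\ge3$. Then $\mathcal W(N,\epsilon_N)\to0$ if and only if $\epsilon_N\sqrt N\to0$. For $d=2$, the condition $\epsilon_N\log^2N\to0$ is sufficient.*

*Proof.* For $d\ge3$, we have $\min\{\epsilon\sqrt N,(\epsilon\sqrt N)^{1/d}\}\le\Phi(N)\le\epsilon\sqrt N$. For $d=2$, we have $\Phi(N)\le\sqrt\epsilon$. □

## 4 Asymptotic Result for Random Samples

We now show that ordinary sampling fluctuations can play the part of the Hartley matrix.

**Assumption 2**

1. *$\mathcal M=\Omega$, with $\Omega$ as in Assumption 1.*
2. *The sample is $X\cap\Omega$, where $X$ is a Poisson process of constant intensity $n$ on $\mathbb R^d$.*
3. *$G$ joins sample points at distance at most $r$ by edges of their Euclidean length.*
4. *As $n\to\infty$, we have $r=r_n\to0$ and $nr^d/\log n\to\infty$.*

We write *whp* for "with probability tending to one", and we take $n$ large throughout. The relevant scales are
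$$\theta:=(nr^d)^{-\frac1{d-1}},\qquad\eta:=C_1\theta^2(\log n)^{\frac2{d-1}},\qquad A:=C_2\,\eta\sqrt{r\log n},\qquad\delta:=C_3\sqrt A,$$
where $C_1,C_2,C_3\ge1$ are sufficiently large constants, chosen in this order. All four quantities tend to zero. We fix $\kappa\in(0,1)$ and set
$$\tau:=n^{-\kappa/10},\qquad a:=\tau^4\theta^2r/16.$$

We shall study paths from $V_-$ to $V_+$ through $S$, where
$$V_\pm:=B(\pm be_1,b/100),\qquad S:=B(0,b/4).$$
The *tube* of a pair $(x,y)$ is the closed $\delta$-neighborhood of the segment $[x,y]$.

**Remark 1** *The plan is to resample the points in $S$. Most distances between $V_-$ and $V_+$ then change by an amount between $a/2$ and $2A$. Each change is determined within a thin tube, and few tubes interact. The matrix of changes must therefore have many singular values of appreciable size.*

We use two standard tools. The first is the Mecke equation [LP17, Chapter 4],
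$$\mathbb E\sum_{z\in X}f(z,X\setminus\{z\})=n\int\mathbb Ef(z,X)\,dz,$$
together with its version for tuples of distinct points.

The second is a consequence of Talagrand's convex distance inequality [Tal95], see [Led01, Chapter 4]. Let $T$ be a function of finitely many independent variables. Suppose that for each $\omega$ there are weights $\alpha_k(\omega)\ge0$ with $\sum_k\alpha_k^2\le v$ such that
$$T(\omega')\le T(\omega)+\sum_{k:\,\omega_k'\ne\omega_k}\alpha_k(\omega)\quad\text{for all }\omega'.$$
Then
$$\mathbb P\big(|T-\operatorname{med}T|\ge t\big)\le4e^{-t^2/(4v)}. \tag{4.1}$$

### 4.1 Shortest Paths Stay in Tubes

**Lemma 3** *Whp, all sample points $x,y$ satisfy $|x-y|\le\operatorname{dist}_G(x,y)\le(1+\eta)|x-y|$. In particular, Assumption 1 holds with $\epsilon=3\eta$.*

*Proof.* Let $w:=r\theta(C'\log n)^{1/(d-1)}$, so that $w/r\to0$ and $w\ge1/n$. A *needle* is the $w$-neighborhood of a segment of length $r/16$. Each needle in $\Omega$ contains the $w/2$-neighborhood of a segment of length at least $r/32$ with endpoints in a fixed grid of mesh $cw$. There are at most $Cn^{2d}$ such neighborhoods, each of volume at least $crw^{d-1}=cC'n^{-1}\log n$. If $C'$ is large, a union bound shows that whp every needle in $\Omega$ contains a sample point.

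Only the upper bound for $|x-y|>r$ needs proof. Divide $[x,y]$ into equal parts of length between $r/3$ and $r/2$. Around each interior division point, take the centered subsegment of length $r/8$. By convexity, its image under $z\mapsto(1-\frac w{2b})z$ has its $w$-neighborhood in $\Omega$. So there is a sample point within $Cw$ of the subsegment.

Join $x$ to $y$ through these points. Each step advances between $r/6$ and $3r/4$ along $[x,y]$ and moves at most $Cw$ across it. Thus the steps are edges, and their total length is at most $(1+Cw^2/r^2)|x-y|$. □

**Lemma 4** *There is a deterministic function $g=g_n$ such that whp the following holds for all $x\in X\cap V_-$ and $y\in X\cap V_+$. We have*
$$\big|\operatorname{dist}_G(x,y)-g(|x-y|)\big|\le A,$$
*and every shortest path from $x$ to $y$ lies in the tube of $(x,y)$.*

*Proof.* We first allow long steps at a penalty. Put $\psi(s):=s$ for $s\le r$ and $\psi(s):=(1+2\eta)s$ for $s>r$. For arbitrary $x,y\in\mathbb R^d$, a *chain* is a sequence $x=v_0,\dots,v_m=y$ whose interior vertices belong to $X$. Its cost is $\sum_k\psi(|v_k-v_{k-1}|)$, and $T(x,y)$ is the least cost of a chain.

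The ratio $\psi(s)/s$ is nondecreasing, and $\psi(s)\le(1+2\eta)s\le\psi(s)+2\eta r$. This has three consequences.

- (a) Deleting an interior vertex raises the cost by at most $4\eta r$.
- (b) Subdividing a step at any of its points does not raise the cost.
- (c) Moving an endpoint by at most $\eta r$ changes the cost by at most $4\eta r$.

Let $x,y\in B(0,3)$, and take an optimal chain with as few vertices as possible. Any two of its vertices within distance $r$ are consecutive. So it has at most $C/r$ vertices, and at most two lie in any cube of diameter $r$.

The value $T(x,y)$ depends only on the restrictions of $X$ to finitely many cubes of a tiling by such cubes, and these restrictions are independent. Give each cube the weight $4\eta r$ times the number of interior vertices it contains. By (a), inequality (4.1) applies with $v=C\eta^2r$.

Since the law of $X$ is invariant under rigid motions, the smallest median of $T(x,y)$ has the form $g(|x-y|)$. Take a union bound over pairs from an $\eta r$-net of $B(0,3)$, which has polynomial size in $n$. Applying (c) to $T$ and to its median, we find that whp
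$$\big|T(x,y)-g(|x-y|)\big|\le A\quad\text{for all }x,y\in B(0,3). \tag{4.2}$$

Assume (4.2) and the conclusion of Lemma 3, and let $x,y$ be as in the statement. Let $z$ be a vertex of any optimal chain. Write $\ell:=|x-y|$, $\ell_1:=|x-z|$ and $\ell_2:=|z-y|$. Then $\ell\le\ell_1+\ell_2\le2$, and (4.2) gives
$$g(\ell_1)+g(\ell_2)\le g(\ell)+3A.$$
Put $q:=(\ell_1+\ell_2)e_1$. Concatenating optimal chains at $\ell_1e_1$ and using (a), we obtain
$$T(0,q)\le g(\ell_1)+g(\ell_2)+2A+4\eta r.$$
An optimal chain from $0$ to $q$ meets the sphere of radius $\ell$ about the origin. Subdividing it there, we get from (b) and (4.2)
$$T(0,q)\ge g(\ell)-A+(\ell_1+\ell_2-\ell).$$
Hence $\ell_1+\ell_2-\ell\le6A+4\eta r\le7A$. This places $z$ within $C\sqrt A\le\delta$ of $[x,y]$.

Every optimal chain therefore lies in the tube, and so in $\Omega$. It has no step longer than $r$, because Lemma 3 would provide a cheaper replacement. Thus $T(x,y)=\operatorname{dist}_G(x,y)$, and every shortest path in $G$ from $x$ to $y$ is an optimal chain. □

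### 4.2 Path Lengths Fluctuate

Call an interior vertex of a path *regular* if both adjacent edges have length in $[\tau r,(1-\tau)r]$, and their unit directions of travel differ by at least $\tau\theta$ in norm.

**Lemma 5** *Let $J:=2\lceil30/\kappa\rceil$. Whp, no shortest path in $G$ has $J$ consecutive interior vertices that are all irregular.*

*Proof.* Assume the conclusion of Lemma 3. Write the $J+1$ steps adjacent to such vertices as $rt_iu_i$, $0\le i\le J$, with $0<t_i\le1$ and $|u_i|=1$. Two consecutive steps form a shortest path, so
$$t_{i-1}t_i|u_i-u_{i-1}|^2=(t_{i-1}+t_i)^2-|t_{i-1}u_{i-1}+t_iu_i|^2\le12\eta. \tag{4.3}$$

We count all paths with $J+1$ steps that satisfy (4.3) and have no regular vertex. By the Mecke equation, their expected number is at most
$$Cn\,(nr^d)^{J+1}\int\prod_{i=0}^Jt_i^{d-1}\,dt_i\,du_i,$$
where the integral runs over the admissible steps.

Given the lengths and $u_{i-1}$, the direction $u_i$ is confined to a cap of area at most
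$$C\Big(\frac{\eta}{t_{i-1}t_i}\Big)^{\frac{d-1}2}\chi_i.$$
Here $\chi_i:=\tau$ if $t_{i-1},t_i\in[\tau,1-\tau]$, and $\chi_i:=1$ otherwise. In the first case the bound follows from irregularity and $\theta^2\le\eta$, and in the second from (4.3).

After the directions are integrated out, the powers of the $t_i$ combine to $(t_0t_J)^{(d-1)/2}\le1$. The $J/2$ factors $\chi_i$ with odd $i$ involve disjoint pairs of variables, and each has integral at most $5\tau$. Since $nr^d\eta^{(d-1)/2}\le C\log n$, the expected number is at most
$$Cn^2(C\log n)^J(5\tau)^{J/2}.$$
This tends to zero, because $\tau^{J/2}\le n^{-3}$. □

**Lemma 6** *Condition on $X\setminus S$, and fix $x\in X\cap V_-$ and $y\in X\cap V_+$. Let $\nu$ be the number of points $z$ with $B(z,r)\subseteq S$ that are regular vertices of a shortest path from $x$ to $y$. Then, for every $t\le2$,*
$$\mathbb E\big[\nu\,1\{t<\operatorname{dist}_G(x,y)\le t+a\}\big]\le C\tau/r.$$

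*Proof.* Let $L(\omega)$ be the graph distance from $x$ to $y$ when the configuration in $S$ is $\omega$. Define
$$U(\omega):=\{z\in S: L(\omega\cup\{z\})\le t<L(\omega)\}.$$
Let $W(\omega)$ be the set of those $z$ that satisfy $t<L(\omega\cup\{z\})\le t+a$ and are counted by $\nu$ in the configuration $\omega\cup\{z\}$.

By the Mecke equation, the expectation to be bounded is $n\,\mathbb E\operatorname{vol}W$. Likewise, $n\,\mathbb E\operatorname{vol}U$ is the expected number of points of $S$ whose deletion raises the distance from at most $t$ to more than $t$. Such points lie on every shortest path. A shortest path of length at most 2 with fewest vertices has at most $C/r$ of them. Thus $n\,\mathbb E\operatorname{vol}U\le C/r$, and it suffices to show that
$$\operatorname{vol}W(\omega)\le C\tau\operatorname{vol}U(\omega)\quad\text{for every }\omega. \tag{4.4}$$

Let $z\in W$. Then $L(\omega)>t$. Let $p,q$ be the neighbors of $z$ on a shortest path on which it is regular, and put $f(\cdot):=|\cdot-p|+|\cdot-q|$. Regularity gives
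$$|\nabla f(z)|\ge\tau\theta,\qquad f(z+h)\le f(z)+\langle\nabla f(z),h\rangle+\frac{|h|^2}{\tau r}.$$
Set
$$u:=-\frac{\nabla f(z)}{|\nabla f(z)|},\qquad\rho:=\frac{\tau^2\theta r}8,\qquad\hat z:=z+(1+\tau)\rho u.$$
If $z+h\in B(\hat z,\rho)$, then $\langle u,h\rangle\ge\tau\rho$ and $|h|^2\le4\rho\langle u,h\rangle$. Therefore
$$f(z+h)-f(z)\le-\tfrac12\tau\theta\langle u,h\rangle\le-a.$$
Moreover, $|h|\le3\rho\le\tau r$, so $z+h$ lies in $S$ and is still adjacent to $p$ and $q$. We conclude that $B(\hat z,\rho)\subseteq U$.

Let $E_s$ be the union of the open balls $B(\hat z,s)$ over $z\in W$. Since $W$ and $U$ are disjoint, we have
$$E_\rho\subseteq U,\qquad W\subseteq E_{(1+2\tau)\rho}\setminus E_\rho.$$
Now $\operatorname{vol}E_{\lambda\rho}\le\lambda^d\operatorname{vol}E_\rho$ for $\lambda\ge1$, a form of Kneser's inequality [Kne51]. For finitely many centers, it follows by contracting each Voronoi cell towards its center. The general case follows by exhaustion. Taking $\lambda=1+2\tau$ proves (4.4). □

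### 4.3 Divergence

For $x\in V_-$ and $y\in V_+$, let $R_{xy}$ be the intersection of their tube with $S$. Call $(x,x',y,y')\in V_-^2\times V_+^2$ *linked* if each of $R_{xy},R_{xy'},R_{x'y},R_{x'y'}$ meets at least one of the other three.

**Lemma 7** *The linked quadruples have volume at most $C\delta^d\log(1/\delta)$.*

*Proof.* Every point of $R_{xy}$ is within $\delta$ of $(1-t)x+ty$ for some $t\in[\frac14,\frac34]$. So if $R_{xy}$ meets $R_{xy'}$, then $y'$ is within $8\delta$ of the line $xy$. The analogous statement holds for any two segments with a common endpoint.

A graph on four vertices without isolated vertices contains a spanning star or a perfect matching. Up to symmetry, this leaves three cases.

*$R_{xy}$ meets all the others.* Then $x'$ and $y'$ are both within $8\delta$ of the line $xy$. These quadruples have volume at most $C\delta^{2(d-1)}\le C\delta^d$.

*$R_{xy}$ meets $R_{xy'}$, and $R_{x'y}$ meets $R_{x'y'}$.* Put $h:=|y-y'|$. The lines $yx$ and $yx'$ both make an angle of at most $C\delta/h$ with the line $yy'$. The volume is thus at most
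$$C\int_0^1h^{d-1}\min\{1,\delta/h\}^{2(d-1)}\,dh\le C\delta^d\log(1/\delta).$$

*$R_{xy}$ meets $R_{x'y'}$, and $R_{xy'}$ meets $R_{x'y}$.* Let $\xi$ and $\zeta$ be the components of $x'-x$ and $y'-y$ orthogonal to $y-x$. There are $t_1,t_2,t_3\in[\frac14,\frac34]$ with
$$|(1-t_1)\xi+t_1\zeta|\le2\delta,\qquad|-(1-t_2)\xi+t_3\zeta|\le2\delta.$$
The determinant of this system is at least $\frac18$. Hence $|\xi|,|\zeta|\le C\delta$, and the volume is again at most $C\delta^{2(d-1)}$. □

**Theorem 3 (Lower bound for random samples)** *Let Assumption 2 hold, and fix $\kappa\in(0,1)$. Whp, every MVU solution has average error at most $9\eta$, whereas the IsoMap projection satisfies*
$$\operatorname{err}\ge n^{-\kappa}\,r^{3/2}\theta^2\min\big\{\theta^{-d/2}r^{-d/8},\ \sqrt n\big\}-C\eta. \tag{4.5}$$

*Proof.* The statement on MVU follows from Lemma 3 and Theorem 1.

Obtain $X'$ from $X$ by resampling the points in $S$ independently. Primes will mark quantities computed from $X'$. Let $\mathcal F$ be the $\sigma$-field generated by $X\setminus S$. The sets $I_\pm:=X\cap V_\pm$ are $\mathcal F$-measurable and common to both samples. For $(x,y)\in I_-\times I_+$, let $L_{xy}$ and $L'_{xy}$ be the two graph distances, and put
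$$Z_{xy}:=L_{xy}^2-(L'_{xy})^2.$$
The matrix $Z$ is the difference of a submatrix of $\Delta$ and a submatrix of $\Delta'$. Hence
$$\|Z\|_*\le\|\Delta\|_*+\|\Delta'\|_*. \tag{4.6}$$

Let $\mathcal G$ be the event that the conclusions of Lemmas 3–5 hold for both samples and that $cn\le|I_\pm|\le Cn$. It occurs whp. On $\mathcal G$, Lemma 4 gives
$$\|Z\|_F\le CAn. \tag{4.7}$$

*Most entries of $Z$ are not small.* On $\mathcal G$, a shortest path from $x$ to $y$ crosses the slab $\{|z_1|\le b/8\}$ inside its tube. It therefore has at least $b/(8r)$ consecutive vertices $z$ with $B(z,r)\subseteq S$. By Lemma 5, $\nu\ge c/r$.

Now condition on $\mathcal F$ and $X'$. If $L'_{xy}>2$, then $\mathcal G$ fails. Otherwise, apply Lemma 6 with $t=L'_{xy}-a/2$. We obtain
$$\mathbb P\big(\mathcal G\text{ and }|L_{xy}-L'_{xy}|<a/2\ \big|\ \mathcal F\big)\le C\tau.$$
By Markov's inequality, whp at least half of the pairs satisfy $|L_{xy}-L'_{xy}|\ge a/2$. Since $L_{xy}\ge b$, whp
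$$\|Z\|_1\ge can^2. \tag{4.8}$$

*The signs of $Z$ are weakly dependent.* Let $\tilde L_{xy}$ be the graph distance computed using only the points in the tube of $(x,y)$. It may be infinite. Let $H_{xy}$ be $1$, $0$ or $-1$ according as $\tilde L_{xy}$ is greater than, equal to or less than $\tilde L'_{xy}$. On $\mathcal G$, we have $H_{xy}=\operatorname{sign}Z_{xy}$.

Given $\mathcal F$, the variable $H_{xy}$ depends only on the restrictions of $X$ and $X'$ to $R_{xy}$. Exchanging these restrictions reverses its sign, so its conditional mean is zero. Restrictions to disjoint sets are independent. Therefore
$$\mathbb E\big[H_{xy}H_{xy'}H_{x'y}H_{x'y'}\ \big|\ \mathcal F\big]=0$$
unless the quadruple is linked. The expected number of quadruples with $x=x'$ or $y=y'$ is at most $Cn^3$. Lemma 7 and the Mecke equation give
$$\mathbb E\operatorname{tr}\big((HH^T)^2\big)\le Cn^4\delta^d\log n+Cn^3.$$
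Thus, whp,
$$\sum_ls_l(H)^4\le n^4(\delta^d+n^{-1})\log^2n. \tag{4.9}$$

*The nuclear norm is large.* On $\mathcal G$, von Neumann's trace inequality and two applications of the Cauchy–Schwarz inequality yield
$$\|Z\|_1^2=\langle Z,H\rangle^2\le\Big(\sum_ls_l(Z)s_l(H)\Big)^2\le\|Z\|_*\,\|Z\|_F\Big(\sum_ls_l(H)^4\Big)^{1/2}.$$
By (4.7)–(4.9), whp
$$\|Z\|_*\ge\Lambda:=\frac{c\,n\,a^2}{A\log n}\min\{\delta^{-d/2},\sqrt n\}.$$
Given $\mathcal F$, the two norms on the right of (4.6) are independent and identically distributed. Jensen's inequality therefore gives
$$\mathbb P\big(\|\Delta\|_*<\Lambda/2\big)^2\le\mathbb P\big(\|\Delta\|_*<\Lambda/2,\ \|\Delta'\|_*<\Lambda/2\big)\le\mathbb P\big(\|Z\|_*<\Lambda\big)\to0.$$
Up to constants and powers of $\log n$, the ratio $a^2/A$ equals $n^{-4\kappa/5}r^{3/2}\theta^2$, and $\delta$ equals $\theta r^{1/4}$. Since $N\le Cn$ whp, Lemma 1 gives (4.5). □

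Combining Theorems 2 and 3 locates the critical dimension.

**Corollary 2** *Let Assumption 2 hold.*

1. *If $r=n^{-o(1)}$, then $\log\operatorname{err}/\log n\to\frac{d-5}{2(d-1)}$ in probability.*
2. *We have $\operatorname{err}\to0$ in probability if $d=2$ and $nr^2/\log^2n\to\infty$. The same holds if $d\in\{3,4\}$ and $r=n^{-\beta}$ with $0<\beta<\frac{5-d}{4d}$.*
3. *Let $5\le d\le12$ and $r=n^{-\beta}$ with $0<\beta<\beta_d:=\frac{4(d-4)}{3(d^2-d-4)}$. Then there is $\gamma>0$ such that $\operatorname{err}\ge n^\gamma$ whp.*
4. *If $d\ge13$, then $\operatorname{err}\ge n^{1/(9d)}$ whp, with no further condition on $r$.*

*In particular, for $r=n^{-\beta}$ with $0<\beta<\min\{\frac1{16},\frac1d\}$, the error tends in probability to zero if $d\le4$ and to infinity if $d\ge5$.*

*Proof.* Theorem 2 and Lemma 3 give $\operatorname{err}\le\theta^2n^{1/2+o(1)}$ whp. For $d=2$, they also give $\operatorname{err}\le C\sqrt\eta\log n$. This proves statement 2 and the upper bound in statement 1.

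The leading term of (4.5) is $n^{-\kappa}\min\{M_1,M_2\}$, where
$$M_1:=\theta^{-\frac{d-4}2}\,r^{-\frac{d-12}8},\qquad M_2:=n^{\frac{d-5}{2(d-1)}}\,r^{-\frac{d+3}{2(d-1)}}.$$
If $r=n^{-o(1)}$, the minimum is $M_2$, and $M_2/\eta=n^{1/2-o(1)}$. As $\kappa$ is arbitrary, statement 1 follows.

In statement 3, $M_2$ is a positive power of $n$. The exponent of $M_1$ is
$$\frac{(d-4)(1-d\beta)}{2(d-1)}-\frac{(12-d)\beta}8,$$
which is positive exactly when $\beta<\beta_d$.

For $d\ge13$, we have $M_2\ge n^{1/3}$. Since $(\theta r)^d\le\theta^{d-1}r^d=1/n$, we also have $M_1\ge(\theta r)^{-1/8}\ge n^{1/(8d)}$. This proves statement 4.

For the last claim, note that $\beta_d\ge\frac1{12}$ for $5\le d\le12$, as this inequality reduces to $(d-5)(d-12)\le0$. □

## 5 Additional Observations

The intrinsic dimension is often judged by the fraction of the trace that the leading eigenvalues carry, as in [WS06]. By this criterion, the two kernels can give opposite answers on the same graph.

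**Proposition 1** *Let Assumption 2 hold, and put $\epsilon:=3\eta$. Whp, the following statements are true.*

1. *The $d$ largest eigenvalues of the centered Gram matrix of any MVU solution carry at least the fraction $1-C\epsilon$ of its trace.*
2. *If $\operatorname{err}>\epsilon$, then, for every $m$, the $m$ largest eigenvalues of $K^G_+$ carry at most the fraction $(1+\epsilon\sqrt m)/(\operatorname{err}-\epsilon)$ of its trace.*

*Proof.* Let $K$ be the centered Gram matrix of an MVU solution $D$, and let $\Pi$ project onto the range of $K^{\mathcal M}$. The sample covariance converges to a positive definite matrix. So, whp, $\operatorname{tr}K^{\mathcal M}\ge cN$ and $|\Pi_{ij}|\le C/N$. We have
$$\operatorname{tr}(K-K^{\mathcal M})=\tfrac1{2N}\langle\mathbf 1\mathbf 1^T,D-D^{\mathcal M}\rangle,\qquad\langle\Pi,K-K^{\mathcal M}\rangle=-\tfrac12\langle\Pi,D-D^{\mathcal M}\rangle.$$
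By Theorem 1, both quantities have modulus at most $C\epsilon N$. Since $\langle\Pi,K^{\mathcal M}\rangle=\operatorname{tr}K^{\mathcal M}$, the first statement follows.

The $m$ largest eigenvalues of $K^G_+$ sum to at most
$$\operatorname{tr}K^{\mathcal M}+\tfrac12\sqrt m\,\|\Delta\|_F\le\tfrac N2(1+\epsilon\sqrt m).$$
On the other hand, $\operatorname{tr}K^G\ge0$ and (2.2) give $\operatorname{tr}K^G_+\ge\operatorname{tr}K^G_-\ge\frac N2(\operatorname{err}-\epsilon)$. □

In cases 3 and 4 of Corollary 2, any fixed number of IsoMap coordinates thus accounts for a vanishing share of the variance. If $d\ge6$ and $r=n^{-o(1)}$, then $n^{1-o(1)}$ coordinates are needed to account for half of it.

## 6 Conclusion

The error bound of [PG12] depends on how MVU projects onto the Euclidean cone. For the IsoMap projection, the error is governed by the nuclear norm of the error in the graph distances. We have determined its worst-case order for $d\ge3$. For uniform Poisson samples from a flat convex body, with a radius that is a small negative power of the intensity, divergence begins exactly in dimension five.

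Two gaps remain. For $d=2$, the worst-case bounds differ by a logarithm. For $3\le d\le12$, Corollary 2 does not cover all radii. In particular, we do not know whether a sparse neighborhood graph can restore convergence in dimensions 5 to 12. Our argument loses there because the bounds $a$ and $A$ on the fluctuations of path lengths differ by a factor of about $r^{-1/2}$.

## References

[ACJP20] E. Arias-Castro, A. Javanmard, and B. Pelletier. Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning. *Journal of Machine Learning Research*, 21, 2020.

[ACP13] E. Arias-Castro and B. Pelletier. On the convergence of maximum variance unfolding. *Journal of Machine Learning Research*, 14:1747–1770, 2013.

[BCR24] L. Bungert, J. Calder, and T. Roith. Ratio convergence rates for Euclidean first-passage percolation: applications to the graph infinity Laplacian. *Annals of Applied Probability*, 34, 2024.

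[BdSLT00] M. Bernstein, V. de Silva, J. C. Langford, and J. B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, 2000.

[DMPP16] J. Díaz, D. Mitsche, G. Perarnau, and X. Pérez-Giménez. On the relation between graph distance and Euclidean distance in random geometric graphs. *Advances in Applied Probability*, 48, 2016.

[Geh62] F. W. Gehring. Rings and quasiconformal mappings in space. *Transactions of the AMS*, 103, 1962.

[HN01] C. D. Howard and C. M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. *Annals of Probability*, 29, 2001.

[Kne51] M. Kneser. Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5, 1951.

[KST22] A. Kroshnin, E. Stepanov, and D. Trevisan. Infinite multidimensional scaling for metric measure spaces. arXiv:2201.05885, 2022.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

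[LM22] S. Lim and F. Mémoli. Classical multidimensional scaling on metric measure spaces. arXiv:2201.09385, 2022.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[NP95] C. M. Newman and M. S. T. Piza. Divergence of shape fluctuations in two dimensions. *Annals of Probability*, 23, 1995.

[PG12] A. Paprotny and J. Garcke. On a connection between maximum variance unfolding, shortest path problems and IsoMap. In *AISTATS*, 2012.

[SVRG21] R. Sonthalia, G. Van Buskirk, B. Raichel, and A. C. Gilbert. How can classical multidimensional scaling go wrong? arXiv:2110.11430, 2021.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

[TdSL00] J. B. Tenenbaum, V. de Silva, and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science*, 290:2319–2323, 2000.

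[TP14] J. Tsang and R. Pereira. Taking all positive eigenvectors is suboptimal in classical multidimensional scaling. arXiv:1402.2703, 2014.

[WS06] K. Q. Weinberger and L. K. Saul. Unsupervised learning of image manifolds by semidefinite programming. *International Journal of Computer Vision*, 70(1):77–90, 2006.
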